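# Exact dynamics of deep quantum learning: a transition driven by the amount of data, and an exponential speedup from moving targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The late-time training of a deep quantum neural network on a few orthogonal states is exponential or polynomial, depending on the target values. We treat nonorthogonal data at every training time, and allow their number $N$ to be proportional to the Hilbert-space dimension $d$. We prove that the outputs of a deep random circuit obey a closed deterministic equation, and we solve it for two-class random data. Training cools a Fermi gas whose single-particle Hamiltonian is the Helstrom operator, and it approaches the global optimum at a dimension-free rate. For Haar-random data we obtain the full phase diagram. The critical target is the trace distance between the classes, and a second transition occurs at $N=d$. There the critical loss changes from $t^{-2}$, through $t^{-5/4}$, to $t^{-4/3}$, and exponential convergence above the critical target disappears. We also show that time-dependent targets can speed up training exponentially. For every set of $N$ pure states, a bounded schedule reaches any attainable output to accuracy $\delta$ in time $O_N(\log(1/\delta))$, whereas bounded constant targets can require time $\Omega(1/\delta)$. When each of two classes is orthonormal, one explicit rule needs time $O(\log^3(1/\delta))$ for all $N$.

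## I. Introduction

The training of a quantum neural network (QNN) is best understood when its tangent kernel stays nearly constant [1, 2]. This description fails when the outputs must travel across a finite fraction of the range of the observable [3, 4], as they do in classification with Pauli measurements.

Zhang, Liu, Jiang and Zhuang [5] studied this nonlinear regime for supervised learning. Assuming that a normalized derivative of the kernel, the relative dQNTK, freezes at late times, they found seven types of dynamics. Convergence is polynomial if some target is an extreme eigenvalue of the observable, and exponential otherwise. Their phase diagram concerns orthogonal states, and they left two questions open. What happens when the data overlap? Can time-dependent targets improve training?

The closest rigorous work is that of You, Chakrabarti, Chen and Wu [4], building on Ref. [6]. They derive the infinite-depth equation for the observable and analyze it completely for one sample. For several samples, their convergence theorem assumes a lower bound on the evolving kernel. Wang and Liu [7] solve a quantum signal processing model in a regime where the samples decouple. Other results concern systems of fixed size, including convergence under local surjectivity [8] and non-oscillation of analytic gradient flows [9]. To our knowledge, no earlier work solves nonlinear QNN training with an extensive number of interacting samples, or proves an exponential gain from target schedules.

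In this work we address both questions for the random Pauli ansatz of Ref. [5], with no assumption on the kernel. Several ingredients have precedents:

- Double-bracket flows and their linearization on Grassmannians are classical [10]. Related matrix flows have been solved in high-dimensional classical learning [11].
- The mean of a tilted random projection is known in randomized linear algebra [12].
- Fermi–Dirac operators arise as entropy-regularized measurements and solutions of semidefinite programs [13].
- The spectrum and trace norm of a difference of two random states, which give our critical line, were computed in Ref. [14].
- Our explicit schedule borrows the geometric spacing of Newman's rational approximation of $|x|$ [15].

## II. Overview of results

Let $d=2^n$, and consider the circuit

$$U(\theta)=W_LV_L(\theta_L)\cdots W_1V_1(\theta_1)W_0,\qquad V_\ell(\theta_\ell)=e^{-i\theta_\ell X_\ell/2}.$$

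The generators $X_\ell$ and the observable $O$ are nonidentity Pauli operators. The $W_\ell$ are independent Haar unitaries, independent of the data and of $\theta(0)$. Throughout, $L\ge d^4$.

Write $O_t=U(\theta(t))^\dagger OU(\theta(t))$. The data are states $\rho_1,\dots,\rho_N$, with outputs $o_a=\operatorname{tr}\rho_aO_t$ and targets $y_a$. Training is the gradient flow

$$\dot\theta=-\eta\nabla\mathcal L,\qquad \mathcal L=\frac{|\epsilon|^2}{2N},\qquad \epsilon=\Pi(o-y),\qquad \eta=\frac{2N(d^2-1)}{Ld}. \tag{1}$$

The choice of $\eta$ only fixes the unit of time. Unless stated otherwise $\Pi=1$, which gives the loss of Ref. [5]. We also allow $\Pi$ to subtract the mean of a vector. This describes a network with an optimally chosen output *offset*.

Our results are as follows.

1. For arbitrary data with bounded $\|\sum_a\rho_a\|$, training and test outputs follow one deterministic equation (Theorem 1).
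2. For two random classes with targets $\pm y$, this equation reduces to a scalar equation for an inverse temperature (Theorem 2).
3. For Haar-random data with $N/d\to\alpha$, the resulting phase diagram has a critical line $y_c(\alpha)$ and a further transition at $\alpha=1$ (Theorem 3).
4. Moving targets remove the polynomial slowdown for every fixed set of pure states (Theorem 4). An explicit rule gives an exponential speedup for a family of extensive data sets (Theorem 5).

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|\cdot|$ for the Euclidean norm of a vector. We also use

$$\mathcal AB=(\operatorname{tr}\rho_aB)_{a\le N},\qquad \mathcal A^*u=\sum_au_a\rho_a .$$

## III. A closed dynamical equation

For an invertible $d\times d$ matrix $g$, define

$$\Phi(g)=\tanh\!\Big(\tfrac12\log(gg^\dagger)-\mu\Big),$$

where $\mu$ is the unique real number for which $\operatorname{tr}\Phi(g)=0$.

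**Theorem 1 (Deterministic dynamics).** *Let $\{\rho_a\}$ and $\{\rho_a'\}$ be two families of $N$ states, independent of the circuit, each with sum of norm at most $\kappa$. Let the targets be deterministic and piecewise continuous, with $|y_a(t)|\le Y$. Let $g$ solve*

$$\dot g=-Gg,\qquad G=\mathcal A^*\Pi\big[\mathcal A\Phi(g)-y(t)\big],\qquad g(0)=1. \tag{2}$$

*Then, with $C$ depending only on $\kappa$ and $Y$,*

$$\mathbb E\,\frac1N\sum_a\big|\operatorname{tr}\rho_a'\big(O_t-\Phi(g(t))\big)\big|^2\le Ce^{Ct}d^{-1/2}.$$

Equation (2) has a unique global solution, because $\Phi$ is smooth and $G$ is bounded. The primed states may be the training set or a test set.

The true observable $O_t$ always has eigenvalues $\pm1$, so it is not close to $\Phi(g)$ as an operator. Its $+1$ eigenspace is close to the image of a uniformly random subspace under $g$, and $\Phi(g)$ is what the data see of that subspace. The proof is in Methods.

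## IV. Solving the dynamics

Let half of the labels $\sigma_a$ be $+1$ and half be $-1$. Take $y_a=y\sigma_a$ with a fixed number $y>0$. The data are $\rho_a=\psi_a\psi_a^\dagger$, where

$$\psi_a=\frac{B_{\sigma_a}\phi_a}{|B_{\sigma_a}\phi_a|}. \tag{3}$$

The $\phi_a$ are independent Haar unit vectors. The deterministic matrices $B_\pm$ describe the structure of the two classes, and their condition numbers are bounded uniformly in $d$. We call the classes *symmetric* if $B_-=\Theta B_+$ for a unitary $\Theta$ with $\Theta^2=1$.

Define

$$\Delta=\sum_a\sigma_a\rho_a,\qquad M_s=\Phi(e^{s\Delta})=\tanh(s\Delta-\mu_s),\qquad m_d(s)=\frac1N\operatorname{tr}\Delta M_s .$$

Up to normalization, $\Delta$ is the Helstrom operator of the two classes [16].

**Theorem 2 (Exact solution).** *Let $d\to\infty$ with $N/d\to\alpha\in(0,\infty)$. Suppose that the classes are symmetric, or that the network has an offset. Let*

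$$\dot s=y-m_d(s),\qquad s(0)=0. \tag{4}$$

*Let $\{\rho'_a\}$ be the training set or an independent copy of it. For every fixed $t>0$, in probability,*

$$\frac1N\sum_a\big|\operatorname{tr}\rho'_a(O_t-M_{s(t)})\big|^2\to0,\qquad \mathcal L(t)-\tfrac12\dot s(t)^2\to0 .$$

*Moreover, if $\mathcal L_{\min}$ is the smallest loss over all unitaries, then*

$$\mathcal L(t)\le\mathcal L_{\min}+\frac1{\alpha t}+o(1). \tag{5}$$

The proof is in Appendix A. The operator $(1+M_s)/2$ is the Fermi–Dirac occupation for the Hamiltonian $-\Delta$, at half filling and inverse temperature $2s$. Training starts at infinite temperature and cools at a rate equal to the current error.

## V. Classification of the dynamics

Now take $B_\pm=1$. The spectral distribution of $\Delta$ converges to a symmetric measure $\nu_\alpha$, described in Appendix B. Put

$$m(s)=\frac1\alpha\int x\tanh(sx)\,d\nu_\alpha(x),\qquad y_c=\frac1\alpha\int|x|\,d\nu_\alpha(x).$$

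Thus $y_c$ is the limiting trace distance between the two class averages.

**Theorem 3 (Phase diagram).** *For each $t$, the loss converges in probability to $\bar{\mathcal L}(t)=\frac12\dot s(t)^2$, where $\dot s=y-m(s)$ and $s(0)=0$. The critical target is*

$$y_c=\begin{cases}1-\dfrac\alpha4,&\alpha\le1,\\[3mm] \dfrac1{2\pi}\left[(4-\alpha)\arcsin\dfrac1{\sqrt\alpha}+\dfrac{(\alpha+2)\sqrt{\alpha-1}}{\alpha}\right],&\alpha\ge1.\end{cases} \tag{6}$$

*As $t\to\infty$, the excess loss $\bar{\mathcal L}(t)-\frac12(y-y_c)_+^2$ has the following asymptotics, up to positive constant factors.*

| | $\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $y<y_c$ | $e^{-2\Gamma t}$ | $e^{-2\Gamma t}$ | $e^{-2\Gamma t}$ |
| $y=y_c$ | $t^{-2}$ | $t^{-5/4}$ | $t^{-4/3}$ |
| $y>y_c$ | $e^{-(2x_0(y-y_c)+o(1))t}$ | $t^{-5/3}$ | $t^{-2}$ |

*Here $\Gamma=m'(m^{-1}(y))>0$. For $\alpha<1$, $x_0>0$ is the smallest positive point in the support of $\nu_\alpha$. As $y\uparrow y_c$, the rate $\Gamma$ vanishes like $y_c-y$, $(y_c-y)^{8/5}$ and $(y_c-y)^{3/2}$ in the three columns, respectively.*

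The change at $\alpha=1$ is analogous to an insulator–metal transition. For $\alpha<1$, the spectrum of $\Delta$ on the span of the data has a gap at zero. For $\alpha>1$, the density of states at zero is positive.

The first column agrees with the convergence classes of Ref. [5], and $y_c\to1$ as $\alpha\to0$. The other two columns are new. In particular, placing the targets beyond the attainable range no longer gives exponential convergence once $\alpha\ge1$.

To see why the exponents change, put $\varepsilon=y-m(s)$, $K=m'(s)$ and $\lambda=-m''(s)/m'(s)$. Then

$$\dot\varepsilon=-K\varepsilon,\qquad \dot K=-\lambda K\varepsilon .$$

These have the form of the error–kernel equations of Refs. [3, 5], with $\lambda$ in the role of the relative dQNTK. The rates found there require a nonzero limit of $\lambda$. For $\alpha\ge1$ and $y\ge y_c$, it instead vanishes like $1/s$.

## VI. Time-dependent targets

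In this section $\Pi=1$. We keep the targets bounded, since unbounded targets could imitate an arbitrarily large learning rate.

### A. Arbitrary pure data

Fix the Gram matrix of $N$ pure states and let $d\to\infty$. The outputs then converge in mean square to a deterministic vector $\bar o(t)$. The output of any circuit lies in the convex set

$$\mathcal Y=\{\mathcal AM:\ M=M^\dagger,\ \|M\|\le1\}.$$

For any desired labels, the best possible output is their nearest point $y^*\in\mathcal Y$.

**Theorem 4 (Exponential speedup).**

*(a) For each $N$ there are $C_N,c_N>0$ with the following property. For any $N$ pure states, any $y^*\in\mathcal Y$ and any $T\ge0$, some schedule $y:[0,T]\to[-2,2]^N$ gives*

$$|\bar o(T)-y^*|\le C_Ne^{-c_NT}.$$

*(b) For each $Y$ there is $c>0$ with the following property. For every $T\ge1$ there are two pure states and a point $y^*\in\mathcal Y$ such that every constant target in $[-Y,Y]^2$ gives*

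$$|\bar o(t)-y^*|\ge c/T\quad\text{for all }t\le T.$$

The constants in (a) do not depend on the overlaps of the states. The states may be almost parallel or linearly dependent, and $y^*$ may be any boundary point. The proof is in Appendix C.

The gain comes from noncommutativity. For commuting data, $g(T)=\exp(-\int_0^TG\,dt)$, so the order in which errors are applied has no effect.

### B. An explicit rule

The schedule in Theorem 4 depends on the data. The next one uses only the current outputs.

**Theorem 5 (A dimension-free schedule).** *There is an absolute constant $C$ such that, for each $\delta\in(0,\frac12)$, there are explicit functions $u_\pm:[0,T]\to[-1,1]$ with $T\le C\log^3(1/\delta)$ and the following property. Take any two classes of $N/2$ pure states, each class orthonormal, with arbitrary overlaps between the classes. Train with the targets*

$$y_a(t)=o_a(t)-u_{\sigma_a}(t),$$

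*held fixed when the gradient is taken. Then*

$$\mathbb E\,\frac1N\sum_a\sigma_ao_a(T)\ge\frac1N\operatorname{tr}|\Delta|-\delta-Ce^{CT}d^{-1/4}.$$

No observable of norm one exceeds the Helstrom value $N^{-1}\operatorname{tr}|\Delta|$. The example proving Theorem 4(b) belongs to this family, and there constant bounded targets need time $\Omega(1/\delta)$ to come within $\delta$ of that value.

The rule pushes all targets up and down together, in pulses of slowly decreasing length. Short pushes that separate the classes are inserted between them, and the common motion amplifies these exponentially. The construction is in Appendix D.

## VII. Discussion

For the ensembles solved here, the data enter training through the spectrum of the Helstrom operator. Its trace norm fixes the critical target, and its density near the Fermi level fixes the exponents. The amount of data is therefore a control parameter of the dynamical transition. Moving the targets can overcome the slow directions created by nearly indistinguishable states.

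Our results have several limits. They concern exact gradient flow, Pauli observables and depth polynomial in $d$, so they do not give efficient training in the number of qubits. The phase diagram takes $d\to\infty$ before $t\to\infty$. Theorem 1 allows arbitrary labels, but our explicit solution requires two classes of equal size. We have not estimated $c_N$, and the schedules may amplify shot noise. Whether an exponential speedup persists for independent Haar data with $\alpha>1$ remains open.

## VIII. Methods

We use two standard facts.

*Matrix Chernoff bound* [17]. Take independent positive semidefinite matrices of size $D$ and norm at most $b$, whose means sum to $m$ times the identity. For $\xi\le1$, their sum differs from its mean by more than $\xi m$ in norm with probability at most $2De^{-\xi^2m/(3b)}$.

*Poincaré inequality* [18]. On $SU(d)$ with the Frobenius metric, and on any product of unit spheres of $\mathbb C^d$, we have $\operatorname{Var}f\le(C/d)\,\mathbb E|\nabla f|^2$ with an absolute constant $C$.

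### A. Isotropy of the circuit

Let $U_\ell=W_{\ell-1}V_{\ell-1}\cdots W_0$ and $H_\ell=U_\ell^\dagger X_\ell U_\ell$. Then $\partial_\ell(U^\dagger OU)=\frac i2[H_\ell,U^\dagger OU]$. For traceless Hermitian $B$, define

$$J_\theta B=\sqrt{\frac{d^2-1}{Ld}}\;\big(\operatorname{tr}BH_\ell\big)_{\ell\le L}.$$

With $G=\mathcal A^*\epsilon$ and $\Omega=\frac i2[O_t,G]$, Eq. (1) gives

$$\dot\theta=-2\sqrt{\frac{d^2-1}{Ld}}\,J_\theta\Omega,\qquad \dot O_t=-i[J_\theta^*J_\theta\Omega,O_t]. \tag{7}$$

Since $O_t^2=1$, it follows that

$$\dot O_t=-G+O_tGO_t+\mathcal E,\qquad \|\mathcal E\|_F\le2\|J_\theta^*J_\theta-1\|\,\|G\|_F . \tag{8}$$

Dropping $\mathcal E$ gives the infinite-depth equation of Ref. [4].

**Lemma 6.** *With probability at least $1-C/d$, the following holds for all $R\ge0$, all $\theta$ with $|\theta-\theta(0)|\le Rd/\sqrt L$, and all traceless Hermitian $B$:*

$$\big|\,|J_\theta B|-\|B\|_F\big|\le(1+3R)\,d^{-1/4}\|B\|_F .$$

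*Proof.* The initial generators $H_\ell^0$ are independent Haar conjugates of traceless involutions. By unitary invariance, the operator $B\mapsto H^0_\ell\operatorname{tr}(H^0_\ell B)$ has mean $d/(d^2-1)$ times the identity. Its norm is $d$.

Split the indices into $k=\lceil d^{5/4}\rceil$ consecutive blocks, with lengths $m_b\in[L/(2k),2L/k]$. Let $J_b$ consist of the rows of $J_{\theta(0)}$ in block $b$. By the Chernoff bound, outside an event of probability at most $2kd^2e^{-d^{1/4}/12}\le C/d$,

$$\Big\|J_b^*J_b-\frac{m_b}L\Big\|\le d^{-1/4}\,\frac{m_b}L\qquad\text{for all }b. \tag{9}$$

Put $\xi=\theta-\theta(0)$. By induction, $U_\ell(\theta)=U_\ell(\theta(0))Q_\ell$, where $Q_1=1$ and $Q_{\ell+1}=e^{-i\xi_\ell H_\ell^0/2}Q_\ell$. Let $\|B\|_F=1$ and $B_\ell=Q_\ell BQ_\ell^\dagger$. Then

$$\operatorname{tr}BH_\ell=\operatorname{tr}B_\ell H^0_\ell,\qquad \|B_{\ell+1}-B_\ell\|_F\le|\xi_\ell| .$$

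In $J_\theta B$, replace each $B_\ell$ by its value at the start of its block. By (9), the resulting vector has norm within $d^{-1/4}$ of one. On block $b$, the change is a sum of truncations of the vectors $J_b(B_{\ell+1}-B_\ell)$. Its total squared norm is therefore at most

$$\sum_b\frac{2m_b}L\Big(\sum_{\ell\in b}|\xi_\ell|\Big)^2\le\frac{8L}{k^2}|\xi|^2\le8R^2d^{-1/2}.\qquad\blacksquare$$

### B. A tilted random subspace

The next lemma is a version of the projection formula of Ref. [12]. We prove it through an exact detailed-balance identity.

**Lemma 7.** *Let $g$ have condition number $\chi$. Let $V$ be a uniformly random subspace of dimension $d/2$, and let $P$ be the orthogonal projector onto $gV$. For Hermitian $B$,*

$$\mathbb E\,\big|\operatorname{tr}B\big(2P-1-\Phi(g)\big)\big|^2\le C\chi^{10}\|B\|_F^2/d .$$

*Proof.* By polar decomposition, unitary invariance and scaling, we may take $g=\operatorname{diag}(\sqrt{a_i})$ with $1\le a_i\le\chi^2$. Rotating $V$ with an anti-Hermitian generator $\Xi$ changes $P$ at the rate

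$$P'=(1-P)g\Xi g^{-1}P-Pg^{-1}\Xi g(1-P). \tag{10}$$

Thus $\|P'\|_F\le2\chi\|\Xi\|_F$, and the Poincaré inequality gives

$$\operatorname{Var}(\operatorname{tr}BP)\le C\chi^2\|B\|_F^2/d. \tag{11}$$

The law of $V$ is invariant, so the right side of (10) has mean zero. By complex linearity this holds for every matrix $\Xi$. Take the matrix unit $\Xi=E_{ij}$ and read off the $(i,j)$ entry:

$$a_i\,\mathbb E[(1-P_{ii})P_{jj}]=a_j\,\mathbb E[P_{ii}(1-P_{jj})].$$

Write $p_i=\mathbb EP_{ii}$ and $\zeta=\frac2d\operatorname{tr}g^2(1-P)$. Summing over $j$ gives $a_i(1-p_i)=\mathbb E[P_{ii}\zeta]$. By (11), $\operatorname{Var}\zeta\le C\chi^6/d^2$. Hence, with $\bar\zeta=\mathbb E\zeta$,

$$p_i=\frac{a_i}{a_i+\bar\zeta}+O(\chi^3/d).$$

The entries of $(1+\Phi(g))/2$ are $a_i/(a_i+e^{2\mu})$. They sum to $d/2$, as do the $p_i$. The differences

$$\frac{a_i}{a_i+\bar\zeta}-\frac{a_i}{a_i+e^{2\mu}}=\frac{a_i(e^{2\mu}-\bar\zeta)}{(a_i+\bar\zeta)(a_i+e^{2\mu})}$$

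therefore sum to $O(\chi^3)$. They have a common sign and agree within a factor $\chi^2$, so each is $O(\chi^5/d)$.

Invariance under diagonal unitaries makes $\mathbb EP$ diagonal. Consequently $\|2\mathbb EP-1-\Phi(g)\|_F\le C\chi^5/\sqrt d$. Together with (11), this proves the lemma. $\blacksquare$

### C. Proof of Theorem 1

For a function $u(t)\in\mathbb R^N$, let $G_u=\mathcal A^*u$, and let $g_u$ solve $\dot g_u=-G_ug_u$ with $g_u(0)=1$.

**Proposition 8.** *Under the assumptions of Theorem 1, let $u$ be piecewise continuous and independent of the circuit, with $|u_a|\le2(1+Y)$. Define the residual*

$$r=\sup_{t\le T}N^{-1/2}\big|\Pi[\mathcal A\Phi(g_u)-y]-u\big| .$$

*Then, for $t\le T$,*

$$\mathbb E\,\frac1N\sum_a\big|\operatorname{tr}\rho'_a\big(O_t-\Phi(g_u(t))\big)\big|^2\le Ce^{CT}(r^2+d^{-1/2}).$$

*For $\Pi=1$ and the feedback targets $y=o-u$, the bound holds with $r=0$.*

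*Proof.* Since $(\operatorname{tr}\rho B)^2\le\operatorname{tr}\rho B^2$, we have $|\mathcal AB|\le\sqrt\kappa\|B\|_F$, and likewise for the primed family. Also $\|\mathcal A^*v\|\le\kappa\max_a|v_a|$. Thus the true generator $G=\mathcal A^*\epsilon$ satisfies

$$\|G\|\le C,\qquad \|G\|_F\le C\min(\sqrt N,\sqrt d).$$

Work on the event of Lemma 6, and take $R$ to be a sufficiently large multiple of $1+T$. We may assume $(1+3R)d^{-1/4}\le1$, because the quantity to be bounded never exceeds 4. Inside the ball of Lemma 6 we have $\|J_\theta\|\le2$, so (7) gives $|\dot\theta|\le Cd/\sqrt L$. The trajectory therefore stays in that ball until time $T$, and

$$\|\mathcal E\|_F\le C(1+T)d^{-1/4}\sqrt N .$$

Let $V$ be the $+1$ eigenspace of $O_0$, which is uniformly distributed. Let $P_t$ project onto $g_u(t)V$, and put $O_t^u=2P_t-1$. From $\dot P=-(1-P)G_uP-PG_u(1-P)$ we get

$$\dot O^u=-G_u+O^uG_uO^u .$$

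For $D=O_t-O^u_t$, comparison with (8) gives

$$\|\dot D\|_F\le2\|G-G_u\|_F+2\|G_u\|\,\|D\|_F+\|\mathcal E\|_F ,$$

where

$$\|G-G_u\|_F\le\sqrt\kappa\,\Big(\sqrt\kappa\,\|D\|_F+\big|\mathcal A(O^u-\Phi(g_u))\big|+r\sqrt N\Big).$$

For feedback targets, $G=G_u$. Since $D(0)=0$, Grönwall's inequality yields

$$\|D(t)\|_F\le Ce^{CT}\Big[\sqrt N\,(r+d^{-1/4})+\int_0^T\big|\mathcal A(O^u-\Phi(g_u))\big|\,dt'\Big].$$

The condition number of $g_u$ is at most $e^{CT}$, and states have Frobenius norm at most one. By Lemma 7, the integrand has mean square at most $Ce^{CT}N/d$. The same bound holds for the primed family. Combining these estimates proves the claim, since the excluded event contributes at most $C/d$. $\blacksquare$

Theorem 1 follows by taking $u=\Pi[\mathcal A\Phi(g)-y]$ with $g$ from (2), for which $r=0$.

## Appendix A: Proof of Theorem 2

Let $\Psi$ be the matrix with columns $\psi_a$. The standard norm bound for matrices with independent subgaussian columns [19], and the bounded condition numbers of $B_\pm$, give

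$$\Pr\Big[\|\Psi\|>C\big(1+\sqrt{N/d}+x/\sqrt d\big)\Big]\le2e^{-x^2}.$$

Thus $\|\sum_a\rho_a\|=\|\Psi\|^2$ has bounded moments, and is at most a constant $\kappa$ with probability tending to one.

Condition on the data and apply Proposition 8 with $u=-\dot s\,\sigma$, so that $g_u=e^{s\Delta}$. The residual vector is

$$\Pi\mathcal AM_s-m_d(s)\sigma .$$

Here $m_d(s)\sigma$ is exactly the orthogonal projection of $\mathcal AM_s$ onto $\sigma$. We show that the residual is $o(\sqrt N)$ in probability, uniformly for bounded $s$.

*Outputs agree within each class.* Fix $k$. The map (3) is uniformly Lipschitz, and a variation of $\Psi$ changes $\Delta$ at a rate at most $2\|\Psi\|$ in Frobenius norm. Hence the gradient of $\psi_a^\dagger\Delta^k\psi_a$, as a function of all the $\phi_b$, has norm at most $C_k(1+\|\Psi\|)^{2k}$. The Poincaré inequality gives

$$\operatorname{Var}(\psi_a^\dagger\Delta^k\psi_a)\le C_k/d. \tag{A1}$$

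By exchangeability, the mean depends only on $\sigma_a$.

Since $|\mu_s|\le\kappa|s|$, the functions $x\mapsto\tanh(sx-\mu_s)$ lie in a compact subset of $C[-\kappa,\kappa]$. Uniform polynomial approximation and (A1) show that $\mathcal AM_s$ is within $o(\sqrt N)$ of the span of $\sigma$ and $(1,\dots,1)$. With an offset, $\Pi$ removes the second direction, and the residual is $o(\sqrt N)$.

*Symmetric classes.* Applying $\Theta$ and exchanging the classes preserves the law of the data and sends $\Delta$ to $-\Theta\Delta\Theta$. For odd $k$, the quantities

$$\frac1d\operatorname{tr}\Delta^k=\frac1d\sum_a\sigma_a\psi_a^\dagger\Delta^{k-1}\psi_a\qquad\text{and}\qquad\frac1N\sum_a\psi_a^\dagger\Delta^k\psi_a$$

therefore have mean zero. By (A1), both tend to zero in probability.

The first limit gives $d^{-1}\operatorname{tr}\tanh(s\Delta)\to0$. Since $\tanh'$ is bounded below on bounded intervals, $\mu_s\to0$. The second limit then shows that the mean entry of $\mathcal AM_s$ tends to zero. The residual is again $o(\sqrt N)$. Proposition 8 now gives both limits in the theorem.

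*Global optimality.* Differentiating $\operatorname{tr}M_s=0$ shows that

$$m_d'(s)=\frac1N\operatorname{tr}\big[(\Delta-\mu_s')^2(1-M_s^2)\big]\ge0 .$$

Hence $\varepsilon=\dot s$ is positive, nonincreasing and at most $y$, and $s\ge t\varepsilon$.

Let $m_*=\max_UN^{-1}\operatorname{tr}\Delta U^\dagger OU$ and $\varepsilon_*=(y-m_*)_+$. Projecting the error onto $\sigma$ gives $\mathcal L_{\min}\ge\varepsilon_*^2/2$. Both $O$ and $M_s$ are traceless, and $|x|-x\tanh x\le1$. Therefore

$$m_*-m_d(s)\le\frac1{Ns}\operatorname{tr}\big[|s\Delta-\mu_s|-(s\Delta-\mu_s)M_s\big]\le\frac d{Ns}.$$

It follows that

$$\tfrac12(\varepsilon^2-\varepsilon_*^2)\le\varepsilon(\varepsilon-\varepsilon_*)\le\varepsilon\,\big(m_*-m_d(s)\big)\le\frac d{Nt},$$

which proves (5). $\blacksquare$

## Appendix B: Proof of Theorem 3

We use the Marchenko–Pastur theorem with weights $\pm1$ [20]. It states that the spectral distribution of $\Delta$ converges to the measure $\nu_\alpha$ whose transform $F(z)=\big[\int(z-x)^{-1}d\nu_\alpha(x)\big]^{-1}$ satisfies

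$$z=\frac{F(F^2+\alpha-1)}{F^2-1},\qquad \operatorname{Im}z>0. \tag{B1}$$

Passing from Gaussian vectors to unit vectors changes $\Delta$ by $o(1)$ in norm. Since $\mu_s\to0$, we have $m_d\to m$ uniformly on bounded intervals, in probability. The function $m$ is Lipschitz, so the solutions of (4) converge as well.

*The critical line.* By symmetry, $F(i\omega)=i/h$ for $\omega>0$, where $h=\int\omega(x^2+\omega^2)^{-1}d\nu_\alpha$. With $w=h^2/(1+h^2)$, Eq. (B1) gives

$$\int\frac{x^2}{x^2+\omega^2}\,d\nu_\alpha=\alpha w,\qquad \omega=(1-\alpha w)\sqrt{\frac{1-w}w}. \tag{B2}$$

As $\omega$ increases from $0$ to $\infty$, $w$ decreases from $w_0=\min(1,1/\alpha)$ to $0$. Using $|x|=\frac2\pi\int_0^\infty x^2(x^2+\omega^2)^{-1}d\omega$, we obtain

$$y_c=\frac2\pi\int_0^\infty w\,d\omega=\frac2\pi\int_0^{w_0}(1-\alpha w)\sqrt{\frac{1-w}w}\,dw .$$

The substitution $w=\sin^2\varphi$ gives (6).

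*The spectrum near zero.* Equation (B2) identifies the relevant branch of (B1) as $z\to0$.

- For $\alpha>1$, $F\to i\sqrt{\alpha-1}$, a simple zero of the right side of (B1). So $F$ continues analytically across $0$. The density is continuous near $0$, where it equals $1/(\pi\sqrt{\alpha-1})$.
- For $\alpha=1$, $F\to0$ and $z=-F^3/(1-F^2)$. So $F$ is a convergent series in $z^{1/3}$, with leading term $e^{i\pi/3}z^{1/3}$. The density is asymptotic to $\frac{\sqrt3}{2\pi}|x|^{-1/3}$.
- For $\alpha<1$, $F\to0$ and $z=(1-\alpha)F+O(F^3)$. So $F$ is real analytic near $0$, and $\nu_\alpha$ has an isolated atom there of mass $1-\alpha$.

Define

$$\gamma(s)=y_c-m(s)=\frac1\alpha\int|x|\,\big(1-\tanh s|x|\big)\,d\nu_\alpha .$$

For $\alpha\ge1$, the region outside a fixed neighborhood of $0$ contributes exponentially little. Rescaling $x$ by $s$ in this integral and in its derivative gives

$$\gamma(s)\sim As^{-p},\qquad -\gamma'(s)\sim pAs^{-p-1}, \tag{B3}$$

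with $A>0$. For $\alpha=1$ we have $p=5/3$. For $\alpha>1$ we have $p=2$ and $A=\pi/(12\alpha\sqrt{\alpha-1})$.

For $\alpha<1$, the ratio $-\gamma'/\gamma$ is the average of $|x|(1+\tanh s|x|)$ with weight $|x|(1-\tanh s|x|)\,d\nu_\alpha$. After normalization, this weight concentrates at $|x|=x_0$. Thus

$$-\gamma'/\gamma\to2x_0. \tag{B4}$$

*The time dependence.* We have $\dot s=y-y_c+\gamma(s)$.

If $y<y_c$, then $s$ approaches the stable fixed point $s_*=m^{-1}(y)$ at rate $\Gamma=-\gamma'(s_*)>0$. Since $\gamma(s_*)=y_c-y$, Eqs. (B3) and (B4) give the stated behavior of $\Gamma$ near $y_c$.

If $y=y_c$, then $s\to\infty$ and $\bar{\mathcal L}=\gamma^2/2$. Under (B3), $s^{p+1}\sim(p+1)At$, so $\bar{\mathcal L}$ is asymptotic to a multiple of $t^{-2p/(p+1)}$. Under (B4), $\frac d{dt}\gamma^{-1}\to2x_0$, so $\bar{\mathcal L}\sim1/(8x_0^2t^2)$.

If $y>y_c$, then $s\sim(y-y_c)t$, and the excess loss is asymptotic to $(y-y_c)\gamma(s)$. Equations (B3) and (B4) give the last row of the table. $\blacksquare$

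## Appendix C: Proof of Theorem 4

Place the data in a subspace $\mathbb C^N$. Every $g_u$ acts as the identity on its complement, so $(d-N)|\tanh\mu|\le N$. Thus $\Phi(g_u)$ differs by $O(N/d)$ in norm from $\Phi_0(g_u)$, where

$$\Phi_0(g)=(gg^\dagger-1)(gg^\dagger+1)^{-1}.$$

By Proposition 8, $\bar o=\mathcal A\Phi_0(g)$, where $g$ solves (2) with $\Phi_0$ in place of $\Phi$.

Any $u$ with $|u_a|\le1$ is realized by the schedule $y=\mathcal A\Phi_0(g_u)-u$, which takes values in $[-2,2]^N$. For a unit vector $v$ and $z>0$, define the dilation

$$D_v(z)=1+(z-1)vv^\dagger .$$

Taking $u_a=\pm1$ and all other entries zero, we can multiply $g$ on the left by $D_{\psi_a}(z)$ in time $|\log z|$. A large dilation thus costs only logarithmic time. The main point is that a bounded number of dilations suffices.

### 1. Products of dilations

Call a unit vector $v$ *$k$-available* if every $D_v(z)$ is a product of at most $k$ dilations along data vectors.

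**Lemma 9.** *If $v,v'$ are $k$-available and $v^\dagger v'$ is real and nonzero, then every unit vector in their real span is $Ck$-available, with $C$ absolute.*

*Proof.* We may assume that $v=(1,0)$ and $v'=(\cos\varphi,\sin\varphi)$ with $\cos\varphi\sin\varphi\ne0$. All matrices below act trivially on the orthogonal complement. Write

$$D_{v'}(z)=\begin{pmatrix}p_z&r_z\\ r_z&q_z\end{pmatrix},\qquad r_z=(z-1)\cos\varphi\sin\varphi .$$

Here $p_z,q_z>0$ and $p_zq_z=z+r_z^2$. The lower and upper off-diagonal entries of $D_{v'}(4)D_v(w)D_{v'}(1/2)$ are

$$wr_4p_{1/2}+q_4r_{1/2}\qquad\text{and}\qquad wp_4r_{1/2}+r_4q_{1/2}.$$

Since $r_4r_{1/2}<0$, some $w>0$ makes the first vanish. If the second also vanished, $p_zq_z/r_z^2$ would agree at $z=4$ and $z=1/2$. So would $z/(z-1)^2$, which is false.

We thus obtain an upper triangular matrix that is not diagonal. Its group commutator with $D_v(2)$ is a nontrivial upper unipotent matrix. Conjugation by $D_v(z)$ and inversion give all upper unipotents. Reversing the order of the factors gives all lower unipotents.

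Every rotation $Q$ of the plane is a product of at most four such unipotents. The identity $QD_v(z)Q^{-1}=D_{Qv}(z)$ finishes the proof. $\blacksquare$

**Lemma 10.** *There is $k(N)$ such that, for any $N$ pure states and any $\lambda\in\mathbb R^N$, the matrix $\exp(\mathcal A^*\lambda)$ is a product of at most $k(N)$ dilations along data vectors.*

*Proof.* In this proof, *available* means $k$-available with $k$ depending only on $N$.

Suppose that $v_1,\dots,v_j$ are orthonormal and available, and that each has a real nonzero overlap with a data vector $\psi$. We claim that all unit vectors in

$$\mathcal W_i=\operatorname{span}_{\mathbb R}(\psi,v_1,\dots,v_i)$$

are available. All inner products in these spaces are real. The claim is clear for $i=0$. For the step from $i$ to $i+1$, we may assume $v_{i+1}\notin\mathcal W_i$.

Lemma 9 covers the directions of the vectors $w+cv_{i+1}$ with $w\in\mathcal W_i$ and $w^\dagger v_{i+1}\ne0$. These vectors form an open subset of $\mathcal W_{i+1}$ containing $\psi$. Any $w'\in\mathcal W_{i+1}$ lies in the span of $\psi$ and $\psi+\xi w'$. For small $\xi>0$, both belong to that open subset and are not orthogonal. A second use of Lemma 9 proves the claim.

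We now show by induction that $\Lambda_a=\sum_{b\le a}\lambda_b\rho_b$ has the form $\sum_i\ell_iv_iv_i^\dagger$ with orthonormal available $v_i$. Given this for $\Lambda_{a-1}$, choose the phases of the $v_i$ so that their overlaps with $\psi_a$ are real. Those with zero overlap remain eigenvectors of $\Lambda_a$. The other terms, together with $\lambda_a\rho_a$, form a real symmetric operator on the real span of $\psi_a$ and the remaining $v_i$. It has an orthonormal eigenbasis in that span, and these vectors are available by the claim.

Finally, $e^{\Lambda_N}=\prod_iD_{v_i}(e^{\ell_i})$. $\blacksquare$

### 2. Proof of part (a)

First, the outputs $\mathcal A\Phi_0(e^{\mathcal A^*\lambda})=\mathcal A\tanh(\mathcal A^*\lambda)$ are dense in $\mathcal Y$. To see this, take $y^*\in\mathcal Y$ and $\beta>0$, and minimize

$$\operatorname{tr}\log\cosh(\mathcal A^*\lambda)-\lambda\cdot y^*+\tfrac\beta2|\lambda|^2 ,$$

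where the trace is over $\mathbb C^N$. The value at $\lambda=0$ is zero. Since $\lambda\cdot y^*\le\operatorname{tr}|\mathcal A^*\lambda|$, the first two terms sum to at least $-N\log2$. The minimizer therefore satisfies

$$|\mathcal A\tanh(\mathcal A^*\lambda)-y^*|=\beta|\lambda|\le\sqrt{2N\beta\log2}.$$

Let $q=Nk(N)$, and let $g(z)=\prod_{i=1}^qD_{\psi_{a_i}}(z_i)$, where $a_i$ runs cyclically through $1,\dots,N$. Setting some $z_i=1$, we obtain every product from Lemma 10. For $Z\ge1$ define

$$E(Z)=\max_{\psi_1,\dots,\psi_N,M}\ \min_{z\in[1/Z,Z]^q}\big|\mathcal A\Phi_0(g(z))-\mathcal AM\big| .$$

The maximum runs over the compact set of unit vectors and Hermitian contractions on $\mathbb C^N$.

The inner minimum is continuous on that set. By density and Lemma 10, it decreases pointwise to zero as $Z\to\infty$. Dini's theorem gives $E(Z)\to0$.

The function $E$ is semialgebraic by the Tarski–Seidenberg theorem. A semialgebraic function of one variable that tends to zero does so at least as fast as a power [21]. Hence $E(Z)\le C_NZ^{-c}$ for some $c=c(N)>0$.

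Each product in the minimum takes time at most $q\log Z$, and any remaining time is filled with $u=0$. Taking $Z=e^{T/q}$ proves (a). $\blacksquare$

### 3. Proof of part (b)

Take $\psi_\pm=(\cos\frac\varphi2,\pm\sin\frac\varphi2)$ with small $\varphi>0$, and $y^*=(\sin\varphi,-\sin\varphi)$. This output is attained by the Pauli matrix $X$.

The matrix $M=\Phi_0(g)$ is a real symmetric contraction. It satisfies $M(0)=0$ and $\dot M=-G+MGM$. Let $\bar y$ be the average of the two constant targets. By the symmetry $(M,y)\mapsto(-M,-y)$, we may assume $\bar y\ge0$.

With constants depending only on $Y$, we have $G=2(M_{11}-\bar y)E_{11}+O(\varphi)$. Therefore

$$\dot M_{11}=-2(M_{11}-\bar y)(1-M_{11}^2)+O(\varphi),$$

$$\dot M_{12}=2(M_{11}-\bar y)M_{11}M_{12}+O(\varphi).$$

For a sufficiently large constant $C$, the first equation prevents $M_{11}$ from falling below $-C\varphi$. If $\bar y\le0.97$, it also prevents $M_{11}$ from rising above $\bar y+C\varphi$. If $\bar y>0.97$, then $|M_{12}|\ge1/4$ forces $M_{11}\le\sqrt{15/16}<\bar y$.

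In all cases, $(M_{11}-\bar y)M_{11}\le C'\varphi$ whenever $|M_{12}|\ge1/4$. At such times $|M_{12}|$ grows at a rate at most $C''\varphi$. Thus $|M_{12}|\le1/2$ for $t\le c'/\varphi$.

Since $\bar o_+-\bar o_-=2M_{12}\sin\varphi$, during this time

$$|\bar o-y^*|\ge\sin\varphi/\sqrt2 .$$

Choose $\varphi=c'/T$, with $c'$ small enough. $\blacksquare$

## Appendix D: Proof of Theorem 5

### 1. A continued fraction

For $q=e^h$ with $0<h\le1$, let

$$F(x)=x+\cfrac1{qx+\cfrac1{q^2x+\cdots}}\,.$$

**Lemma 11.** *There are absolute constants $c,C>0$ such that, for $0<x\le c$,*

$$|\log F(x)|\le C\big(x/h+e^{-\pi/h}\big).$$

*Proof.* The fraction converges for $x>0$, because its partial denominators are positive and tend to infinity. Its truncations are holomorphic on $\operatorname{Re}x>0$, with argument at most $|\arg x|$ in modulus. By Vitali's theorem, $F$ has the same properties.

Thus $f(w)=\log F(e^w)$ is holomorphic for $|\operatorname{Im}w|<\pi/2$, with $|\operatorname{Im}f|\le|\operatorname{Im}w|$. The gradient bound for bounded harmonic functions gives $|f'|\le C$ on the strip $|\operatorname{Im}w|\le1$. We work on that strip.

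There $|F(qx)|$ and $|F(x)|$ agree within a constant factor. The identity

$$F(x)F(qx)=1+xF(qx)$$

then shows that $F$ is bounded for $|x|\le1$. For $\operatorname{Re}w$ below an absolute constant, it also gives

$$f(w)+f(w+h)=O(|e^w|).$$

Together with $|f'|\le C$, this bounds $f$ in that region. Consequently the limit

$$f_\infty(w)=\lim_{k\to\infty}(-1)^kf(w-kh)$$

exists and is bounded and holomorphic on the strip. It satisfies $f_\infty(w+h)=-f_\infty(w)$, and $|f-f_\infty|\le C|e^w|/h$ in the region above.

The Fourier series of $f_\infty$ contains only the modes $e^{i\pi jw/h}$ with $j$ odd. Shifting the integration contour by $\pm i$ bounds their coefficients by $Ce^{-\pi|j|/h}$. So $|f_\infty|\le Ce^{-\pi/h}$ on the real axis. $\blacksquare$

### 2. The schedule

It suffices to obtain an error $C\delta$ for all sufficiently small $\delta$. Let $R_\pm$ be the projectors onto the spans of the two classes. Then $\Delta=R_+-R_-$. Put $S=R_++R_-$ and

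$$\ell=\log(1/\delta),\qquad \tau=\delta^4,\qquad k_*=\lceil12\ell^2\rceil+1,\qquad b_k=2\ell+k/\ell .$$

Define

$$p(b)=e^{bS/2}e^{\tau\Delta}e^{-bS/2},\qquad g=e^{\ell\Delta}\,p(b_1)\,p(-b_2)\,p(b_3)\cdots p(\pm b_{k_*}). \tag{D1}$$

Read the exponentials from right to left. Each is generated by constant values $u_\pm\in\{-1,1\}$, and the total time is $O(\ell^3)$. By Proposition 8, with $\kappa=2$, it remains to show that

$$\operatorname{tr}\Delta\Phi(g)\ge\operatorname{tr}|\Delta|-CN\delta. \tag{D2}$$

By Jordan's lemma, two projectors decompose into common invariant blocks of dimension one or two. On a two-dimensional block,

$$R_\pm=\tfrac12(1+\cos\varphi\,Z\pm\sin\varphi\,X),\qquad 0<\varphi<\pi/2,$$

where $X$ and $Z$ are Pauli matrices. There $\det g=1$, so $\Phi_0(g)$ is traceless.

On a one-dimensional block, $\Delta\in\{0,\pm1\}$ and $g=e^{(\ell+k_*\tau)\Delta}$. Since the classes have equal size, the two signs occur equally often. Hence $\mu=0$ and $\Phi(g)=\Phi_0(g)$.

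At most $N$ blocks have $\Delta\ne0$. We show that each contributes a deficit $O(\delta)$ to (D2). This is immediate for one-dimensional blocks and for blocks with $\sin\varphi<\delta$. For the others we prove the following claim.

*Claim. The matrix $g$ maps every nonzero vector with nonnegative entries to a vector whose two entries have ratio $1+O(\delta)$.*

Put $c=\cos\varphi$ and $\vartheta=\tanh(\tau\sin\varphi)$. Up to a positive factor,

$$p(b_k)=\begin{pmatrix}1&x_k\\ x_k'&1\end{pmatrix},\qquad x_k=\vartheta e^{cb_k},\qquad x_k'=\vartheta e^{-cb_k},$$

and $p(-b)=Xp(b)X$. Every factor $p(\pm b_k)$ therefore preserves the nonnegative quadrant. If $c<1/2$, then $\sin\varphi>1/2$, and the final factor $e^{\ell\sin\varphi\,X}$ proves the claim.

Suppose that $c\ge1/2$. Up to a rightmost factor $X$, the product of the pulses is $\prod_k[p(b_k)X]$. It transforms the ratio of the two entries by

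$$z_k=\frac{x_k+1/z_{k+1}}{1+x_k'/z_{k+1}},\qquad z_{k_*+1}\in[0,\infty].$$

Since $x_kx_k'<1$, we have $z_k\ge x_k$. For $k<k_*$, the denominator is thus $1+O(\delta^2)$, because $x_k'/x_{k+1}\le e^{-2cb_k}\le\delta^2$.

Take $h=c/\ell$ in Lemma 11, so that $F(x_k)=x_k+1/F(x_{k+1})$. We have $b_{k_*-1}\ge14\ell$ and $\vartheta\ge\delta^5/2$, so $x_{k_*-1}\ge1/\delta$. Both $z_{k_*-1}$ and $F(x_{k_*-1})$ therefore equal $x_{k_*-1}(1+O(\delta^2))$.

The map $z\mapsto x+1/z$ is 1-Lipschitz in logarithmic coordinates. Summing the errors gives

$$|\log z_1-\log F(x_1)|\le Ck_*\delta^2\le C\delta .$$

Moreover, $x_1=O(\delta^2)$ and $1/(2\ell)\le h\le1/\ell$. Lemma 11 gives $|\log F(x_1)|\le C\delta$. The final factor $e^{\ell\Delta}$ only moves the ratio closer to one, so the claim holds.

Apply the claim to the columns of $g$, and write $A=gg^\dagger$ in the eigenbasis of $X$. Then $A_{--}\le C\delta^2A_{++}$. Also $A_{++}A_{--}\ge\det A=1$, so $A_{++}\ge1/(C\delta)$.

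For a positive $2\times2$ matrix of determinant one, $(A-1)(A+1)^{-1}=(A-A^{-1})/(2+\operatorname{tr}A)$. Consequently

$$\tfrac12\operatorname{tr}X\Phi_0(g)=\frac{A_{++}-A_{--}}{2+A_{++}+A_{--}}\ge1-C\delta .$$

Since $\Delta=\sin\varphi\,X$ on the block, this proves (D2) and the theorem. $\blacksquare$
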